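# A Converse to the Gaussian Reference Bound in Generative Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sided comparison between a generative diffusion model and its Gaussian reference is established. Sun, Poor and Zhang bound the Kullback-Leibler (KL) divergence between the exact and discretized reverse processes from below by its value for the Gaussian source with the same covariance, and then design schedules on that Gaussian. We ask whether the Gaussian also gives an upper bound. For every log-concave source, and for the sampler that freezes the posterior mean over each step, the divergence is shown to lie between $c$ and $196$ times its Gaussian value, where $c>0$ is universal. This holds in every dimension, for every covariance matrix and on every time grid. Hence a schedule optimized on the Gaussian is optimal for the true source up to a universal factor, and the step complexity is an explicit integral of the covariance spectrum. For the sampler that freezes the predicted noise, a multiplicative converse fails and an additive one is obtained. The main tool is an interlacing theorem: conditioning a log-concave vector on $k$ noisy linear observations appreciably inflates its covariance in only $O(k)$ directions on average, however precise the observations are.

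## I. Introduction

Diffusion models (DMs) [1], [2] generate samples by integrating a reverse process on a finite time grid, and their accuracy depends on the choice of that grid. Sun, Poor and Zhang [3] proposed to make this choice on a Gaussian source with the covariance of the data. Their motivation is [3, Theorem 1]: for small steps, the KL divergence between the exact and discretized path measures is at least its value for this Gaussian reference.

A lower bound, however, does not certify a design, since a grid on which the bound is small may still be poor for the true source. A guarantee requires a comparison in both directions, on the same grid, with constants that do not depend on the dimension or on the spread of the spectrum. This work asks whether such a comparison exists.

Available analyses do not provide one. General guarantees are linear in the dimension up to logarithms [4]. Reeves and Pfister [5] and Wainwright [6] express the error through the minimum mean squared error (MMSE) of the source, and [6] derives upper bounds from its covariance, rate-distortion function and Poincaré constant. As we show by example, no bound valid for all sources can match the Gaussian value.

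The closest results come from convex geometry. For a log-concave source with *identity* covariance, the comparison follows from the bound of Guan [7] and its use by Klartag and Lehec [8] to solve the slicing problem. Anisotropic Stein kernel estimates have since been obtained [9]–[11], the Kannan-Lovász-Simonovits (KLS) conjecture has been proved [12], and covariances under deterministic quadratic tilts have been controlled [13]. A general covariance does not reduce to the identity, because whitening the source colors the noise. At a given noise level, some directions are then observed with arbitrarily high precision, and these observations reshape the posterior in the other directions.

We control this interaction by an interlacing theorem (Theorem 1) and obtain our main result (Theorem 2). If $X$ is log-concave with covariance eigenvalues $\mu_1,\dots,\mu_d$, and $Z$ is an independent standard Gaussian vector, then for all $s\ge0$,

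$$
c\sum_{\ell=1}^d\Big(\frac{\mu_\ell}{1+s\mu_\ell}\Big)^2\le \mathbb E\big\|\mathrm{Cov}(X\mid \sqrt s X+Z)\big\|_F^2\le196\sum_{\ell=1}^d\Big(\frac{\mu_\ell}{1+s\mu_\ell}\Big)^2. \tag{1}
$$

The middle term governs the error of the sampler that freezes the posterior mean, and the sum is its Gaussian value. To our knowledge, Theorem 1 and the case of general covariance in (1) are new.

Two applications follow. The first shows that selecting a grid on the Gaussian loses only a universal factor, and determines the step complexity of each log-concave source. For the spectrum $\mu_\ell=\ell^{-p}$ and a fixed final noise level, this complexity is dimension-free for every $p>1/2$, including the range $p\le1$ in which the total variance diverges. The second concerns the sampler of [3], which freezes the predicted noise. We bound the two terms that make up the gap in [3, Theorem 1] by an effective dimension.

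*Notation:* $C,c,C_1,\dots$ are positive universal constants, and $h$ is differential entropy. A log-concave vector is one with a log-concave density. It is isotropic if it has mean zero and identity covariance. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $a_+=\max(a,0)$. For a subspace $E$, $X_E$ is the projection of a vector $X$ onto $E$, and $A_E$ is the compression of a matrix $A$ to $E$.

## II. Preliminaries

This section describes the sampler and collects the results that we quote.

Let the source $X\in\mathbb R^d$ have mean zero, finite fourth moment, and covariance $\Sigma$ with eigenvalues $\mu_1\ge\dots\ge\mu_d>0$. The forward process $x_t=\alpha_tX+\sigma_t\epsilon$, with $\epsilon\sim\mathcal N(0,I)$, has density $q_t$ and covariance $\Sigma_t$. In the variables $s=\alpha_t^2/\sigma_t^2$ and $y_s=\alpha_tx_t/\sigma_t^2$, the reverse-time stochastic differential equation becomes [14]

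$$
\mathrm dy_s=m_s\,\mathrm ds+\mathrm dw_s,\qquad y_0=0,\qquad m_s=\mathbb E[X\mid y_s], \tag{2}
$$

where $w$ is a standard Wiener process. The solution has the law of $sX$ plus an independent Wiener process. Let $\mathbb Q$ be this law on $[0,S]$, where $S<\infty$ is the final signal-to-noise ratio.

A noise schedule and a time discretization together give a grid $0=s_0<s_1<\dots<s_N=S$. Let $\mathbb P$ be the law obtained from (2) by holding the drift at its initial value on each interval $[s_{j-1},s_j]$. On the grid, this is the ancestral sampler of [1] with the posterior choice of variance, and also the Euler scheme of [6]. Its first step produces $x_t\sim\mathcal N(0,\sigma_t^2I)$, so the initialization error is included. The subscript $G$ refers throughout to the source $\mathcal N(0,\Sigma)$.

Put $A_s=\mathrm{Cov}(X\mid y_s)$ and

$$
\Gamma(s)=\mathbb E\,\mathrm{tr}A_s^2,\qquad \Gamma_G(s)=\sum_{\ell=1}^d\Big(\frac{\mu_\ell}{1+s\mu_\ell}\Big)^2.
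$$

We use the standard identities [15], [16]

$$
\frac{\mathrm d}{\mathrm ds}I(X;y_s)=\frac12\mathbb E\,\mathrm{tr}A_s,\qquad \frac{\mathrm d}{\mathrm ds}\mathbb E\,\mathrm{tr}A_s=-\Gamma(s). \tag{3}
$$

The following lemma is a form of the known MMSE representation of the error; see [5], [6].

**Lemma 1.** *On every grid,*

$$
D_{KL}(\mathbb Q\|\mathbb P)=\frac12\sum_{j=1}^N\int_{s_{j-1}}^{s_j}(s_j-s)\,\Gamma(s)\,\mathrm ds. \tag{4}
$$

*In particular, with $\rho_{j\ell}=(1+s_j\mu_\ell)/(1+s_{j-1}\mu_\ell)$,*

$$
D_{KL}(\mathbb Q_G\|\mathbb P_G)=\frac12\sum_{j,\ell}\big(\rho_{j\ell}-1-\log\rho_{j\ell}\big). \tag{5}
$$

*Proof.* See Appendix A. □

Next, consider an observation $W=HX+Z$, where $H\in\mathbb R^{k\times d}$ and $Z\sim\mathcal N(0,I_k)$ is independent of $X$. Write $e^{-V}$ for the density of $W$ and $\mathbb E_w$ for expectation given $W=w$. Let $\bar X=X-\mathbb E_wX$ and $B(w)=\mathbb E_w[\bar X\bar X^\top]$. Differentiation under the integral gives

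$$
\nabla_w\mathbb E_wX=BH^\top,\qquad \nabla^2V=I-HBH^\top,\qquad \partial_vB=\mathbb E_w\big[(v^\top H\bar X)\bar X\bar X^\top\big]. \tag{6}
$$

If $X$ is log-concave, so are $W$, the posterior laws, and all their marginals.

The Brascamp-Lieb inequality [17] states that, under a density $e^{-U}$ with $\nabla^2U\succ0$,

$$
\mathrm{Var}f\le\mathbb E\big[\nabla f^\top(\nabla^2U)^{-1}\nabla f\big]. \tag{7}
$$

It also gives $\mathrm{Var}f\le\mathbb E|\nabla f|^2$ whenever $U-|x|^2/2$ is convex. Thus $B\preceq I$ when $X$ is log-concave and $H=I$.

We quote three deeper results. The first two are from 2026 preprints. The upper bound in (1) uses only the first.

**Fact 1** (Stein kernel bound [10, Theorem 2.5], extending [9]; see also [11, Appendix A]). *Let $X$ be centered and log-concave with covariance $\Sigma$. If $\Phi:\mathbb R^d\to\mathbb R^d$ is smooth, and $\Phi$ and $\nabla\Phi$ have polynomial growth, then*

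$$
\mathbb E[X^\top\Phi(X)]\le\big(2\,\mathrm{tr}\Sigma^2\big)^{1/2}\big(\mathbb E\|\nabla\Phi(X)\|_F^2\big)^{1/2}. \tag{8}
$$

The cited theorem concerns an isotropic law with a smooth convex potential, restricted to a bounded convex set. It states that the symmetric moment-map Stein kernel $\tau$ of [18] satisfies $\mathbb E\,\mathrm{tr}(M\tau M\tau)\le2\,\mathrm{tr}M^2$ for all symmetric $M$. Apply it to $\Sigma^{-1/2}X$ with $M=\Sigma$. Since $\Sigma^{1/2}\tau\Sigma^{1/2}$ is a Stein kernel for $X$, the Cauchy-Schwarz inequality gives (8). The general case follows by smoothing, truncating and recentering the density.

**Fact 2** (KLS theorem [12]). *There is a universal $\kappa$ such that $\mathrm{Var}f(X)\le\kappa\,\mathbb E|\nabla f(X)|^2$ for every isotropic log-concave $X$ and every locally Lipschitz $f$.*

**Fact 3** (Slicing theorem [8], in entropy form). *Every log-concave $X\in\mathbb R^k$ satisfies $h(X)\ge\frac12\log\det\mathrm{Cov}(X)-Ck$.*

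## III. Conditioning on Few Observations

For a Gaussian vector, $k$ linear observations decrease the covariance by a matrix of rank at most $k$. For a log-concave vector, the posterior covariance is random and can exceed the prior covariance. This section bounds the total excess in terms of $k$ alone.

We first show that the posterior covariance can vary only where the density of the observation has curvature. Call a density $q$ *regular* if it is smooth and positive, and $\varepsilon I\preceq-\nabla^2\log q\preceq\varepsilon^{-1}I$ for some $\varepsilon>0$.

**Lemma 2.** *If $X$ has a regular density and $W=HX+Z$, then for all $w,v\in\mathbb R^k$,*

$$
\big\|B^{-1/2}(\partial_vB)B^{-1/2}\big\|_F^2\le8\,v^\top\nabla^2V(w)\,v. \tag{9}
$$

*Proof.* See Appendix B. □

We also need the fact that, for any smooth family of positive definite matrices,

$$
\|\partial_v\log B\|_F\le\big\|B^{-1/2}(\partial_vB)B^{-1/2}\big\|_F. \tag{10}
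$$

Indeed, in an eigenbasis of $B$, the $(i,j)$ entry of $\partial_v\log B$ is $(\partial_vB)_{ij}$ divided by the logarithmic mean of $\lambda_i$ and $\lambda_j$. This mean is at least $\sqrt{\lambda_i\lambda_j}$.

**Theorem 1.** *Let $X\in\mathbb R^d$ be log-concave with covariance $\Sigma$, and let $W=HX+Z$ for an arbitrary $H\in\mathbb R^{k\times d}$. Then*

$$
\mathbb E\sum_{i=1}^d\Big(\log\lambda_i\big(\Sigma^{-1/2}B(W)\Sigma^{-1/2}\big)\Big)_+^2\le8k. \tag{11}
$$

*Proof.* Suppose first that the density is regular. After a linear change of $X$, absorbed into $H$, we may take $\Sigma=I$. By (7) and the Cramér-Rao bound, for some $\varepsilon>0$,

$$
(H^\top H+\varepsilon^{-1}I)^{-1}\preceq B\preceq(H^\top H+\varepsilon I)^{-1}.
$$

Hence $\log B$ is smooth and bounded, and $\nabla^2V\succ0$ by (6).

Let $L=\mathbb E\log B(W)$, and let $v_1,\dots,v_k$ be the columns of $(\nabla^2V)^{-1/2}$. Apply (7), under the law of $W$, to each entry of $\log B$. Summing over the entries and using (9) and (10), we obtain

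$$
\mathbb E\|\log B-L\|_F^2\le\mathbb E\sum_{l=1}^k\|\partial_{v_l}\log B\|_F^2\le8k. \tag{12}
$$

Since $\log B\preceq B-I$ and $\mathbb EB\preceq I$, we have $L\preceq0$. For an orthonormal eigenbasis $(e_i)$ of $B$, it follows that $e_i^\top(\log B-L)e_i\ge\log\lambda_i(B)$. Thus (12) implies (11).

For a general density $q$, use the regular densities proportional to $(q*\mathcal N(0,I/n))\,e^{-|x|^2/(2n)}$. They converge weakly to $q$, together with all moments. The prior covariance, the density of $W$ and $B(w)$ therefore converge pointwise, and Fatou's lemma gives (11). □

**Remark** (Origin of the method). Controlling log-eigenvalues through a Poincaré inequality in a Hessian metric is an idea of Klartag and Kolesnikov [19], who applied it to optimal transport maps. Here the curvature in (9) cancels the inverse curvature in (7). This is why (11) does not depend on $H$.

## IV. Two-Sided Gaussian Reference and Applications

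In this section, the source is log-concave unless stated otherwise.

### A. Comparison of the KL Divergences

We need two further lemmas. The first handles the directions dominated by noise. It is an anisotropic form of the bound of Guan [7], and follows quickly from Fact 1.

**Lemma 3.** *For all $s\ge0$, $\Gamma(s)\le18\,\mathrm{tr}\Sigma^2$.*

*Proof.* See Appendix C. □

The second says that noisy observations of all $d$ coordinates reveal only $O(k)$ nats about any $k$ of them.

**Lemma 4.** *If $X$ is isotropic and $E$ is a subspace of dimension $k$, then $h(X_E\mid X+Z)\ge-C_1k$.*

*Proof.* See Appendix D. □

**Theorem 2.** *There is a universal $c>0$ such that every log-concave source satisfies*

$$
c\,\Gamma_G(s)\le\Gamma(s)\le196\,\Gamma_G(s),\qquad s\ge0. \tag{13}
$$

*Consequently, on every grid,*

$$
c\,D_{KL}(\mathbb Q_G\|\mathbb P_G)\le D_{KL}(\mathbb Q\|\mathbb P)\le196\,D_{KL}(\mathbb Q_G\|\mathbb P_G). \tag{14}
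$$

*Proof.* By Lemma 1, it suffices to prove (13), which is trivial at $s=0$. Replacing $X$ by $\sqrt sX$, we may take $s=1$. Write $Y=X+Z$, $A=\mathrm{Cov}(X\mid Y)$ and $a_\ell=\mu_\ell/(1+\mu_\ell)$. Let $k_0$ be the number of eigenvalues $\mu_\ell$ greater than $1$.

We begin with the upper bound. Let $E$ be spanned by the first $k_0$ eigenvectors of $\Sigma$. We reveal $Y_{E^\perp}$ first and $Y_E$ second.

Put $A'=\mathrm{Cov}(X\mid Y_{E^\perp})$. Its compression to $E^\perp$ is the posterior covariance for the log-concave source $X_{E^\perp}$, so Lemma 3 gives

$$
\mathbb E\|A'_{E^\perp}\|_F^2\le18\sum_{\ell>k_0}\mu_\ell^2. \tag{15}
$$

Given $Y_{E^\perp}$, the vector $X$ is log-concave with covariance $A'$, and $Y_E$ consists of $k_0$ further noisy linear observations. Let $r$ be the number of eigenvalues of $A'^{-1/2}AA'^{-1/2}$ that exceed $\sqrt e$. Each contributes at least $1/4$ to the sum in (11). Applying Theorem 1 conditionally, we get $\mathbb Er\le32k_0$.

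The inequality $v^\top Av\le\sqrt e\,v^\top A'v$ holds on a subspace of codimension $r$. Intersecting that subspace with $E^\perp$ and using the Courant-Fischer theorem yields

$$
\lambda_{k_0+r+i}(A)\le\sqrt e\,\lambda_i(A'_{E^\perp}),\qquad 1\le i\le d-k_0-r.
$$

The other eigenvalues of $A$ are at most $1$. Together with (15), this gives

$$
\mathbb E\,\mathrm{tr}A^2\le33k_0+18e\sum_{\ell>k_0}\mu_\ell^2\le49\sum_\ell\min(\mu_\ell,1)^2\le196\sum_\ell a_\ell^2 .
$$

We turn to the lower bound. Fix $k$ with $k_0\le k\le d$, and now let $E$ be spanned by the first $k$ eigenvectors. Put $\tilde Y=\Sigma^{-1/2}X+\tilde Z$, with $\tilde Z$ an independent standard Gaussian vector.

For $\ell>k$ we have $\mu_\ell\le1$. In eigencoordinates, $Y_\ell$ can therefore be generated as $\sqrt{\mu_\ell}\,\tilde Y_\ell$ plus independent Gaussian noise of variance $1-\mu_\ell$. Data processing and Lemma 4 give

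$$
h(X_E\mid Y_{E^\perp})\ge h(X_E\mid\tilde Y)\ge\frac12\sum_{\ell\le k}\log\mu_\ell-C_1k. \tag{16}
$$

Moreover,

$$
I(X_E;Y_E\mid Y_{E^\perp})\le h(Y_E)-h(Z_E)\le\frac12\sum_{\ell\le k}\log(1+\mu_\ell).
$$

Subtracting, we obtain $h(X_E\mid Y)\ge\frac12\sum_{\ell\le k}\log a_\ell-C_1k$.

On the other hand, $h(X_E\mid Y)\le\frac12\mathbb E\log\det(2\pi eA_E)$, and $\det A_E\le\prod_{\ell\le k}\lambda_\ell(A)$. The nonincreasing sequence $u_\ell=\mathbb E\log\lambda_\ell(A)$ thus satisfies

$$
\sum_{\ell\le k}u_\ell\ge\sum_{\ell\le k}(\log a_\ell-C_2) \tag{17}
$$

for all $k\ge k_0$.

For $k<k_0$, the average of $u_1,\dots,u_k$ is at least that of $u_1,\dots,u_{k_0}$. The latter is at least $-\log2-C_2$, because $a_\ell\ge1/2$ for $\ell\le k_0$. Since $\log a_\ell\le0$, inequality (17) holds for every $k$ once $C_2$ is increased by $\log2$.

This is a weak majorization, which is preserved by summing an increasing convex function [20]. With Jensen's inequality, we conclude that

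$$
\mathbb E\,\mathrm{tr}A^2\ge\sum_\ell e^{2u_\ell}\ge e^{-2C_2}\sum_\ell a_\ell^2 .\qquad\square
$$

**Remark** (Role of log-concavity). Statement (14) for all grids also implies (13), as one sees from a grid with one short step at $s$ and much shorter steps elsewhere. Both inequalities fail for general sources.

For $X$ uniform on $\{-1,1\}$, estimating $X$ by the sign of $y_s$ gives $\Gamma(s)\le\mathbb EA_s\le4e^{-s/2}$, whereas $\Gamma_G(s)=(1+s)^{-2}$.

For the other direction, take $X\sim(1-\varepsilon)\delta_0+\varepsilon\mathcal N(0,1)$ and $s=1$, so that $\Gamma_G(1)\le\varepsilon^2$. The posterior variance is at least half the posterior probability of the second component. Writing $\phi_v$ for the $\mathcal N(0,v)$ density, Fatou's lemma gives

$$
\frac{\Gamma(1)}{\Gamma_G(1)}\ge\frac14\int\frac{\phi_2^2}{(1-\varepsilon)\phi_1+\varepsilon\phi_2}\longrightarrow\infty\qquad(\varepsilon\to0).
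$$

### B. Schedule Selection and Step Complexity

Theorem 2 turns the closed form (5) into a guarantee for the true source. Define

$$
\Lambda=\int_0^S\sqrt{\Gamma_G(s)}\,\mathrm ds=\int_0^S\big\|(\Sigma^{-1}+sI)^{-1}\big\|_F\,\mathrm ds .
$$

Spacing a grid by the square root of the local error is a known principle; see [6]. The next theorem shows that, for log-concave sources, the covariance supplies all the information this principle needs.

**Theorem 3.** *Consider any log-concave source with covariance $\Sigma$.*

*(i) A grid that minimizes (5) within any family of grids minimizes $D_{KL}(\mathbb Q\|\mathbb P)$ within that family up to the factor $196/c$.*

*(ii) Every $N$-step grid has $D_{KL}(\mathbb Q\|\mathbb P)\ge c\Lambda^2/(4N)$. If $N\ge\Lambda$, the grid that divides $\Lambda$ into $N$ equal parts has $D_{KL}(\mathbb Q\|\mathbb P)\le134\Lambda^2/N$.*

*(iii) For $0<\varepsilon\le1$, the least number of steps achieving $D_{KL}(\mathbb Q\|\mathbb P)\le\varepsilon$ is $\Theta(1+\Lambda^2/\varepsilon)$, with universal constants.*

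*Proof.* Part (i) follows by applying (14) to both grids.

For (ii), let $g=\sqrt{\Gamma_G}$ and $\Lambda_j=\int_{s_{j-1}}^{s_j}g$. With $b_\ell=\mu_\ell/(1+s\mu_\ell)$, we have

$$
0\le-(\log g)'=\frac{\sum_\ell b_\ell^3}{\sum_\ell b_\ell^2}\le g .
$$

Hence $g(s')\le g(s)\le e^{\Lambda_j}g(s')$ whenever $s_{j-1}\le s\le s'\le s_j$. The Gaussian cost of step $j$ in (4) equals $\frac12\iint g(s)^2\,\mathrm ds\,\mathrm ds'$ over this triangle. It therefore lies between $\Lambda_j^2/4$ and $e^{\Lambda_j}\Lambda_j^2/4$. Now use (14), together with $\sum_j\Lambda_j^2\ge\Lambda^2/N$ and $49e<134$.

Part (iii) follows from (ii), since $N\ge\max(1,\Lambda^2)$ implies $N\ge\Lambda$. □

By data processing, the upper bounds also hold for the divergence between the terminal marginals. The lower bounds concern the path divergence only.

**Remark** (Power-law spectra). Power laws are the model of image spectra used in [3]. Let $\mu_\ell=\ell^{-p}$ with $p>1/2$, and let $1\le S\le d^p$. Then

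$$
\Gamma_G(s)=\sum_{\ell\le d}(\ell^p+s)^{-2}\asymp(1+s)^{1/p-2},\qquad 0\le s\le S,
$$

with constants depending only on $p$. Every log-concave source with this spectrum thus needs $\Theta(S^{1/p}/\varepsilon)$ steps, whatever its dimension. In comparison, $A_s\preceq I/s$ and the linear MMSE bound give only $\Gamma(s)\le s^{-1}\sum_\ell(\ell^p+s)^{-1}$. At fixed $s$, this grows as $d^{1-p}$ for $p<1$ and as $\log d$ for $p=1$.

### C. The Gap Under Noise Prediction

The stochastic sampler of [3] freezes the predicted noise. The leading part of the gap in [3, Theorem 1] consists of an entropy deficit at initialization and a weighted sum of Hessian terms; see [3, Eqs. (13), (16), (17)]. Both are shown there to be nonnegative. We bound them from above by the effective dimension

$$
K(s)=s^2\Gamma_G(s)=\sum_{\ell=1}^d\Big(\frac{s\mu_\ell}{1+s\mu_\ell}\Big)^2 .
$$

**Theorem 4.** *For every log-concave source and every $t$ with $s=\alpha_t^2/\sigma_t^2\in(0,\infty)$,*

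$$
h(q_{t,G})-h(q_t)\le CK(s), \tag{18}
$$

$$
\sigma_t^4\Big(\mathbb E\|\nabla^2\log q_t(x_t)\|_F^2-\|\Sigma_t^{-1}\|_F^2\Big)\le CK(s). \tag{19}
$$

*Proof.* Denote the left side of (18) by $R(s)$. To bound it, rescale so that $s=1$. Let $Y=X+Z$, and let $E$ be spanned by the $k_0$ eigenvectors with $\mu_\ell>1$. Then

$$
R(1)=\big[h(Y_{G,E^\perp})-h(Y_{E^\perp})\big]+\big[h(Y_{G,E})-h(Y_E\mid Y_{E^\perp})\big].
$$

The first bracket is at most $D_{KL}(Y_{E^\perp}\|Z_{E^\perp})$. By data processing, Lemma 1 with one step, and Lemma 3, this is at most $\frac92\sum_{\ell>k_0}\mu_\ell^2$.

In the second bracket, $h(Y_{G,E})\le\frac12\sum_{\ell\le k_0}\log(4\pi e\mu_\ell)$ and $h(Y_E\mid Y_{E^\perp})\ge h(X_E\mid Y_{E^\perp})$. By (16), the bracket is at most $Ck_0$. This proves (18).

For (19), let $\delta(s)=\mathrm{tr}(\Sigma^{-1}+sI)^{-1}-\mathbb E\,\mathrm{tr}A_s$, which is nonnegative by the linear MMSE bound. By (3), $R'=\delta/2$ and $\delta'=\Gamma-\Gamma_G$. In particular, $\delta'\ge-\Gamma_G(s)$ on $[s,2s]$, so

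$$
2R(2s)\ge\int_s^{2s}\delta(u)\,\mathrm du\ge s\,\delta(s)-\tfrac12K(s).
$$

Since $K(2s)\le4K(s)$, inequality (18) gives $s\,\delta(s)\le CK(s)$.

Finally, $\sigma_t^2\nabla^2\log q_t=sA_s-I$ by (6). The left side of (19) therefore equals $2s\,\delta(s)+s^2(\Gamma(s)-\Gamma_G(s))$, and Theorem 2 completes the proof. □

**Remark** (The converse is only additive). The triangle inequality gives $\sigma_t^4\|\Sigma_t^{-1}\|_F^2\ge(\sqrt d-\sqrt{K(s)})^2$. Hence, when $K(s)\le d/4$, the two Hessian terms in (19) agree up to the factor $1+CK(s)/d$.

Without such a restriction, their ratio is unbounded. Let $X$ be uniform on $[-1,1]$, with $\alpha_t=1$ and $\sigma_t=\sigma\le1$. The event $x_t\ge1+2\sigma$ contains $\{X\ge1-\sigma,\ \epsilon\ge3\}$, so it has probability at least $c\sigma$. On this event, the posterior density of $\zeta=(1-X)/\sigma$ on $[0,\infty)$ is $e^{-2\zeta}$ times a nonincreasing function. Thus $sA_s\le\mathbb E[\zeta^2\mid x_t]\le1/2$ there. It follows that $\mathbb E|(\log q_t)''|^2\ge c\sigma^{-3}/4$, while the Gaussian term is at most $9$. The choice of which prediction to freeze is therefore essential in (14).

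## V. Conclusion

For log-concave sources, the covariance spectrum determines the path divergence of the posterior-mean sampler on every grid, up to universal constants. This justifies designing its schedule on the Gaussian reference and gives the step complexity of each such source. Under noise prediction, the reference is accurate up to an additive term measured by the effective dimension. Our constants are not optimized. We also leave open the corresponding comparison for the output divergence of the deterministic sampler studied in [3].

## Appendix A: Proof of Lemma 1

Let $\mathbb W$ be Wiener measure on $[0,S]$. Given $X$, the law of the path has divergence $S|X|^2/2$ from $\mathbb W$. Since $y_S$ is sufficient for $X$, the first identity in (3) gives

$$
D_{KL}(\mathbb Q\|\mathbb W)=\frac S2\,\mathrm{tr}\Sigma-I(X;y_S)=\frac12\int_0^S\mathbb E|m_s|^2\,\mathrm ds .
$$

The Cameron-Martin formula, applied on each step, gives

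$$
\log\frac{\mathrm d\mathbb P}{\mathrm d\mathbb W}=\sum_j\Big[m_{s_{j-1}}^\top(y_{s_j}-y_{s_{j-1}})-\tfrac12(s_j-s_{j-1})|m_{s_{j-1}}|^2\Big].
$$

Under $\mathbb Q$, the $j$-th increment has conditional mean $(s_j-s_{j-1})m_{s_{j-1}}$. Taking expectations and subtracting, we obtain

$$
D_{KL}(\mathbb Q\|\mathbb P)=\frac12\sum_j\int_{s_{j-1}}^{s_j}\big(\mathbb E|m_s|^2-\mathbb E|m_{s_{j-1}}|^2\big)\,\mathrm ds .
$$

By (3), the derivative of $\mathbb E|m_s|^2=\mathrm{tr}\Sigma-\mathbb E\,\mathrm{tr}A_s$ is $\Gamma(s)$. This yields (4), and direct integration yields (5). □

## Appendix B: Proof of Lemma 2

Fix $w$, and take all expectations under the posterior. Its density $e^{-U}$ satisfies $\nabla^2U\succeq H^\top H$. We first prove that, for every symmetric $M$,

$$
\mathrm{Var}\big(\bar X^\top M\bar X+v^\top H\bar X\big)\le8\,\mathrm{tr}\big[(MB)^2\big]+|v|^2. \tag{20}
$$

The case $v=0$ is the quadratic Poincaré inequality of Letwin [10], whose choice of coordinates we follow. We combine it with the $L^2$ method of [21]. The quadratic and linear parts are paid for by different terms of Bochner's identity, which keeps the coefficient of $|v|^2$ equal to one.

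By continuity, we may assume that $M$ is invertible. Both (20) and the condition on $U$ are invariant under affine changes of $X$, with $M$ and $H$ transformed accordingly. By simultaneous diagonalization, we may thus assume that $\mathbb EX=0$, that $B$ is diagonal, and that $M$ is diagonal with entries $\pm1$. Then $\mathrm{tr}[(MB)^2]=\mathrm{tr}B^2$.

Let $f$ be the function inside the variance in (20), minus its mean, so that $\nabla f=2MX+H^\top v$. For $u\in C_c^\infty(\mathbb R^d)$, put $\mathcal Lu=\Delta u-\nabla U^\top\nabla u$. Bochner's identity reads

$$
\mathbb E(\mathcal Lu)^2=\mathbb E\|\nabla^2u\|_F^2+\mathbb E\big[\nabla u^\top\nabla^2U\,\nabla u\big].
$$

Together with integration by parts, it gives

$$
\begin{aligned}
-2\mathbb E[f\mathcal Lu]-\mathbb E(\mathcal Lu)^2
\le{}&\Big(4\,\mathbb E[X^\top M\nabla u]-\mathbb E\|\nabla^2u\|_F^2\Big)\\
&+\mathbb E\big[2v^\top H\nabla u-|H\nabla u|^2\big].
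\end{aligned}
$$

The last expectation is at most $|v|^2$. Set $n^2=\mathbb E\|\nabla^2u\|_F^2$. Since $M$ is orthogonal, Fact 1 with $\Phi=M\nabla u$ bounds the term in parentheses by

$$
4n\sqrt{2\,\mathrm{tr}B^2}-n^2\le8\,\mathrm{tr}B^2 .
$$

The functions $\mathcal Lu$ are dense among the mean-zero functions in $L^2(e^{-U})$ [21]. The supremum of $-2\mathbb E[f\mathcal Lu]-\mathbb E(\mathcal Lu)^2$ over $u$ is therefore $\mathbb Ef^2$, which proves (20).

By (6),

$$
\mathrm{Cov}(\bar X^\top M\bar X,\,v^\top H\bar X)=\mathrm{tr}(M\partial_vB),\qquad |v|^2-\mathrm{Var}(v^\top H\bar X)=v^\top\nabla^2V\,v .
$$

Expanding (20) and discarding the variance of the quadratic part gives

$$
2\,\mathrm{tr}(M\partial_vB)-8\,\mathrm{tr}\big[(MB)^2\big]\le v^\top\nabla^2V\,v .
$$

The choice $M=\frac18B^{-1}(\partial_vB)B^{-1}$ yields (9). □

## Appendix C: Proof of Lemma 3

The case $s=0$ is trivial, and by scaling we may take $s=1$. Let $Y=X+Z$ and $A(y)=\mathrm{Cov}(X\mid Y=y)\preceq I$.

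For symmetric $M$, the Brascamp-Lieb inequality for the posterior gives

$$
\mathrm{Var}_y(\bar X^\top M\bar X)\le4\,\mathbb E_y|M\bar X|^2\le4\|M\|_F^2 .
$$

By (6), $\mathrm{tr}(M\partial_vA)=\mathrm{Cov}_y(\bar X^\top M\bar X,v^\top\bar X)$. The Cauchy-Schwarz inequality then gives

$$
\|\partial_vA\|_F^2\le4\,v^\top Av. \tag{21}
$$

Set $T=\mathbb E[X^\top A(Y)X]$, which is finite. Conditioning on $Y$ shows that $T\ge\mathbb E\|A\|_F^2$.

For fixed $z$, let $\Phi_z(x)=A(x+z)x$. The tensor $\nabla A$ is symmetric by (6), so $\nabla\Phi_z(x)$ equals $A+\partial_vA$ evaluated at $y=x+z$ and $v=x$. By (21), $\Phi_z$ and $\nabla\Phi_z$ have at most linear growth, and

$$
\big(\mathbb E\|\nabla\Phi_Z(X)\|_F^2\big)^{1/2}\le\big(\mathbb E\|A\|_F^2\big)^{1/2}+2\sqrt T\le3\sqrt T .
$$

Apply Fact 1 to $\Phi_z$, average over $z$, and use Jensen's inequality. This gives $T\le3\sqrt{2T\,\mathrm{tr}\Sigma^2}$, so $\Gamma(1)\le T\le18\,\mathrm{tr}\Sigma^2$. □

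## Appendix D: Proof of Lemma 4

Let $Y=X+Z$, with posterior mean $m(y)$ and posterior covariance $A(y)\preceq I$. In this appendix, put $B=A_E$. By Fact 3 for the conditional law of $X_E$, it suffices to prove that

$$
\mathbb E\log\det B\ge-Ck. \tag{22}
$$

We first bound the mean of $A$ from below. For a unit vector $v$, let $\beta=\mathbb E[v^\top Av]$ and $f(x)=\mathbb E[v^\top m(x+Z)]$. Then $\mathrm{Cov}(v^\top X,f(X))=1-\beta$. Since $\nabla m=A$ and $A^2\preceq A$, we also have $\mathbb E|\nabla f(X)|^2\le\beta$. Fact 2 gives $(1-\beta)^2\le\kappa\beta$, and hence

$$
\mathbb EA\succeq2bI,\qquad b=\frac1{2(\kappa+2)}. \tag{23}
$$

We next bound the fluctuation of $\log B$. Under the posterior, $\xi=A^{-1/2}\bar X$ is isotropic and log-concave. Write $B^{-1/2}\bar X_E=O\xi$, where $O\in\mathbb R^{k\times d}$ has orthonormal rows, and set $T_i=\mathbb E_y[(O\xi)_i\,\xi\xi^\top]$. By Fact 2,

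$$
\|T_i\|_F^2=\mathrm{Cov}_y\big((O\xi)_i,\ \xi^\top T_i\xi\big)\le2\sqrt\kappa\,\|T_i\|_F ,
$$

so $\|T_i\|_F^2\le4\kappa$.

By (6), the $(i,j)$ entry of $B^{-1/2}(\partial_lB)B^{-1/2}$ is $(OT_iA^{1/2})_{jl}$. Since $O$ and $A^{1/2}$ are contractions, (10) gives

$$
\sum_{l=1}^d\|\partial_l\log B\|_F^2\le\sum_{i=1}^k\|T_i\|_F^2\le4\kappa k .
$$

The vector $Y/\sqrt2$ is isotropic and log-concave. Applying Fact 2 to each entry shows that $\log B$ is square integrable and that, with $L=\mathbb E\log B$,

$$
\mathbb E\|\log B-L\|_F^2\le8\kappa^2k. \tag{24}
$$

Finally, we combine the two estimates. Let $e_1,\dots,e_k$ be orthonormal eigenvectors of $L$, with eigenvalues $l_1,\dots,l_k$. Let $\Pi$ be the spectral projection of $B$ onto $[b,1]$. Since $B\preceq bI+\Pi$, inequality (23) gives $\mathbb E|\Pi e_i|^2\ge b$. Also,

$$
|(\log B-L)e_i|^2=|(\log B-l_iI)e_i|^2\ge(\log b-l_i)_+^2\,|\Pi e_i|^2 .
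$$

Summing over $i$ and using (24), we get $b\sum_i(\log b-l_i)_+^2\le8\kappa^2k$. The Cauchy-Schwarz inequality now yields

$$
\mathbb E\log\det B=\sum_{i=1}^kl_i\ge k\log b-k\kappa\sqrt{8/b},
$$

which is (22). □
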